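# Exact completion of generic low-rank quaternion tensors from odd-period interlaced samples via the gQt-product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Ming, Sun and Zhang introduced the gQt-product of quaternion tensors and found in experiments that it completes color videos better than the real t-product. We prove a separation between the two models. It occurs on the lattice masks $t\equiv ai+bj \pmod q$, which keep one entry in $q$ of an $n_1\times n_2\times n_3$ tensor, where $q\ge2$ divides $n_3$. On such a mask the zero-filled tensor always minimizes the tubal nuclear norm, and a generic real tensor of tubal rank $r$ is not determined by its samples. In contrast, when $n=\min(n_1,n_2)\ge 2qr$, a generic quaternion tensor of gQt-rank $r$ is determined if and only if $\gcd(2b,q)=1$. If $\gcd(2b,q)=1$ and $qr\le cn$, then gQt nuclear norm minimization exactly recovers the gQt-product of two standard Gaussian quaternion tensors with probability at least $1-Cn_3e^{-cn}$. This sample size is optimal up to a constant factor. Both recovery results also hold for color videos generated by a pure and a real factor. Finally, every mask that is locally identifying for the real model is locally identifying for the quaternion model.

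**Keywords:** quaternion tensor; gQt-product; tensor completion; lattice sampling; nuclear norm

## 1 Introduction

This paper studies the recovery of low-rank color videos from a regular grid of samples. A gray video is a real third-order tensor, and the t-product of Kilmer and Martin [3] gives it a tubal rank and a tubal nuclear norm (TNN). A color video can be treated channel by channel, or as one tensor of pure quaternions. For the second approach, Qin, Ming and Zhang [2] introduced the Qt-product. Qin, Ming, Sun and Zhang [1] extended it to the gQt-product $*_\mu$, where $\mu$ is any unit pure quaternion.

Let $P_\Omega$ set all entries outside the observed set $\Omega$ to zero. In either approach, one completes a tensor $\mathcal A$ by solving
$$\text{find }\mathcal C\quad\text{s.t.}\quad \operatorname{rank}(\mathcal C)\le r,\quad P_\Omega(\mathcal C)=P_\Omega(\mathcal A),\tag{1}$$
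or its convex relaxation
$$\min_{\mathcal C}\ \|\mathcal C\|_*\quad\text{s.t.}\quad P_\Omega(\mathcal C)=P_\Omega(\mathcal A).\tag{2}$$

Most guarantees for these problems assume a random mask. TNN minimization recovers an incoherent $n\times n\times n_3$ tensor from $O(rnn_3\log^2(nn_3))$ random entries [4, 5]. Jia, Ng and Song [6] proved exact recovery of quaternion matrices from random entries. Among results for deterministic masks, Bhojanapalli and Jain [7] require a large spectral gap, and Kanatsoulis et al. [8] combine several overlapping regular patterns in a CP model.

**Motivation.** In the experiments of [1], the gQt model outperforms the channel-wise t-product model of [9] at the same rank and sampling ratio. Can it recover anything that the real model cannot? To our knowledge, no theorem of this kind was known. We look for one on lattices, the classical sampling patterns for video [10]. There the usual nuclear norms fail, including those of quaternion unfoldings [11] and of quaternion block circulant matrices (Theorem 3.1).

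**Contribution.** We consider the masks $t\equiv ai+bj\pmod q$, where $q\ge 2$ divides $n_3$. Put $n=\min(n_1,n_2)$.

- For $n\ge 2qr$, problem (1) determines a generic tensor of gQt-rank $r$ exactly when $\gcd(2b,q)=1$, and linear algebra then finds it. For square frames the size condition is sharp up to the factor $2q/(2q-1)$. The real model fails generically on every lattice and at every positive rank (Theorem 3.3).
- For $\gcd(2b,q)=1$, problem (2) recovers a product of Gaussian factors from $O(rn_3\max(n_1,n_2))$ lattice samples, with probability at least $1-Cn_3e^{-cn}$ and stably under noise (Theorem 4.2). The entries of the left factor must not be confined to a complex line, and the constants depend on their covariance. A deterministic version holds under near-orthogonality conditions on the singular vectors (Theorem 4.1).
- There are Gaussian color videos that (2) recovers exactly, although no channel-wise estimator has smaller mean squared error than zero filling (Corollary 4.1).
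- On an arbitrary mask, generic local identifiability passes from the real model to the quaternion model (Theorem 3.4).

The mechanism is as follows. Lattice sampling adds together $q$ Fourier slices, each with its columns multiplied by phases. Over $\mathbb C$ these phases preserve singular values, so the slices cannot be told apart. In the gQt model the phases act from the left. For generic data this doubles the rank of a misplaced slice, which allows it to be detected.

The resulting problem is an instance of convex demixing. The closest work we know separates low-rank components after random rotations [12] or reshufflings of the entries [13]. Here the maps are fixed and merely double the rank. We use the dual certificate method of [14], the stability argument of [15], and sample splitting in the spirit of [16].

Section 2 collects the algebra we need. Section 3 treats lattice masks and problem (1). Section 4 treats problem (2), and Section 5 concludes.

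## 2 Preliminary

### 2.1 Quaternions

Fix orthogonal unit pure quaternions $\mu$ and $\nu$. We identify $\mathbb C$ with $\mathbb R+\mathbb R\mu$, so $\mu$ is the complex unit throughout. Then $\mathbb H=\mathbb C\oplus\mathbb C\nu$, and $\nu z=\bar z\nu$ for $z\in\mathbb C$. We write $x=x_\parallel+x_\perp$ for this decomposition. A *complex line* is a set $\mathbb Cx_0$ with $0\ne x_0\in\mathbb H$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.2 Quaternion matrix and quaternion tensor

We refer to [17] for the rank and SVD of quaternion matrices. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The inner product is $\langle M,N\rangle=\operatorname{Re}\operatorname{tr}(M^*N)$, and it satisfies $\langle M,N\rangle\le\|M\|\|N\|_*$. The *polar factor* of a matrix with compact SVD $U\Sigma V^*$ is $UV^*$. We write $[M_k]_k$ for a vertical stack of matrices.

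For $M=M_1+M_2\nu$ with complex $M_1,M_2$, put
$$\widetilde M=[M_1,\ M_2],\qquad \chi(M)=\begin{bmatrix}M_1&M_2\\-\bar M_2&\bar M_1\end{bmatrix},\qquad \Theta=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$
For a complex matrix $\Lambda$ with even dimensions, put $\sigma\Lambda=\Theta\bar\Lambda\Theta^T$.

**Lemma 2.1.** *The following hold.*

*(i) $\widetilde{MN}=\widetilde M\chi(N)$, $\chi(MN)=\chi(M)\chi(N)$ and $\chi(M^*)=\chi(M)^*$. Also $\|M\|=\|\chi(M)\|\le\sqrt2\|\widetilde M\|$.*

*(ii) Every $\Lambda$ is uniquely of the form $\chi(\alpha\Lambda)+\mu\chi(\beta\Lambda)$, where the quaternion matrices $\alpha\Lambda,\beta\Lambda$ are given by*
$$\chi(\alpha\Lambda)=\frac{\Lambda+\sigma\Lambda}{2},\qquad \chi(\beta\Lambda)=\frac{\Lambda-\sigma\Lambda}{2\mu}.$$
*The maps $\alpha,\beta$ do not increase the spectral or Frobenius norm.*

*(iii) $M^*N=2\alpha(\widetilde M^*\widetilde N)$.*

*(iv) $MM^*+(\mu M)(\mu M)^*=2\widetilde M\widetilde M^*$.*

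*Proof.* Parts (i) and (iii) follow by multiplying out, since the block rows of $\chi(M)$ are $\widetilde M$ and $\overline{\widetilde M}\Theta$. For (ii), $\sigma$ is a conjugate-linear isometric involution whose fixed points are the matrices $\chi(M)$. For (iv), the complex part of $MM^*$ is $\widetilde M\widetilde M^*$, and conjugation by $\mu$ changes the sign of the other part. ∎

The frames of $\mathcal A\in\mathbb H^{n_1\times n_2\times n_3}$ are denoted by $\mathcal A(t)$, $t\in\mathbb Z_{n_3}$. We use the following equivalent form of the definitions in [1, Section 3].

**Definition 2.1.** Let $\omega=\exp(-2\pi\mu/n_3)$. The quaternion discrete Fourier transform (QDFT) of $\mathcal A$ has slices $\hat{\mathcal A}(m)=\sum_t\omega^{mt}\mathcal A(t)$. The *gQt-product* $\mathcal X*_\mu\mathcal Y$ is the tensor with QDFT slices $\hat{\mathcal X}(m)\hat{\mathcal Y}(m)$. The *gQt-rank* and the *nuclear norm* are
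$$\operatorname{rank}_{gQt}(\mathcal A)=\max_m\operatorname{rank}\hat{\mathcal A}(m),\qquad \|\mathcal A\|_*=\frac1{n_3}\sum_m\|\hat{\mathcal A}(m)\|_*.$$

The ordinary t-product is $(\mathcal X*\mathcal Y)(t)=\sum_s\mathcal X(s)\mathcal Y(t-s)$. Write $\mathcal Y^-(t)=\mathcal Y(-t)$.

**Lemma 2.2.** $\mathcal X*_\mu\mathcal Y=\mathcal X_\parallel*\mathcal Y+\mathcal X_\perp*\mathcal Y^-$.

*Proof.* Expand $\hat{\mathcal X}(m)\hat{\mathcal Y}(m)$ and use $x_\parallel\omega=\omega x_\parallel$ and $x_\perp\omega=\omega^{-1}x_\perp$. ∎

For real tensors the two products agree, and Definition 2.1 gives the tubal rank and the TNN. If $\mathcal X$ is pure and $\mathcal Y$ is real, then $\mathcal X*_\mu\mathcal Y$ is pure. Its components along $\mu,\nu,\mu\nu$ are then t-products of real tensors.

## 3 Lattice Masks, Aliasing and Identifiability

### 3.1 Lattice masks: where the usual models fail

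**Definition 3.1.** Let $q\ge2$ divide $n_3$, and let $a,b\in\mathbb Z$. The corresponding *lattice mask* is
$$\Omega=\{(i,j,t):\ t\equiv ai+bj\pmod q\}.$$

These congruences describe all proper subgroups of $\mathbb Z^2\times\mathbb Z_{n_3}$ in which every pixel is seen at least once. The case $a=0$, $b=1$ is $q$-fold interlacing of the columns. Except in Section 3.4, $\Omega$ is a lattice mask.

Let $\operatorname{circ}(\mathcal C)$ be the block circulant matrix whose entry in position $((i,s),(j,s'))$ is $\mathcal C(i,j,s-s')$. For real $\mathcal C$, its nuclear norm is $n_3$ times the TNN.

**Theorem 3.1.** *(i) Let $f(\mathcal C)$ be a nonnegative combination of the nuclear norms of $\operatorname{circ}(\mathcal C)$, of the three unfoldings of $\mathcal C$, and of its frames. Each may be taken for the quaternion tensor or for its real components. Then, for every $\mathcal A$, the tensor $P_\Omega(\mathcal A)$ minimizes $f$ subject to $P_\Omega(\mathcal C)=P_\Omega(\mathcal A)$.*

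*(ii) If $\mathcal A=\mathcal X*\mathcal Y$, where all entries of $\mathcal X,\mathcal Y$ are independent centered real Gaussians, then $\mathbb E[\mathcal A\mid P_\Omega(\mathcal A)]=P_\Omega(\mathcal A)$.*

*Proof.* (i) In each of these matrices, the rows and columns can be labelled by $\mathbb Z_q$ so that an entry is observed exactly when its two labels agree. For $\operatorname{circ}(\mathcal C)$, use $s-ai$ and $s'+bj$. For an unfolding or a frame, split $t-ai-bj$ into its row part and its column part.

Assign an independent random sign to each label, and multiply each row and column by its sign. This preserves the nuclear norm, and the expected result is the zero-filled matrix. Hence $f(P_\Omega(\mathcal C))\le f(\mathcal C)$ for all $\mathcal C$.

(ii) Given $\lambda:\mathbb Z_q\to\{\pm1\}$, multiply $\mathcal X(i,:,s)$ by $\lambda(s-ai)$ and $\mathcal Y(:,j,s)$ by $\lambda(bj-s)$. The new product $\mathcal A_\lambda$ has the same law as $\mathcal A$. The term $s$ of its entry $(i,j,t)$ acquires the factor $\lambda(s-ai)\lambda(s+bj-t)$. So $\mathcal A_\lambda$ agrees with $\mathcal A$ on $\Omega$, and its average over $\lambda$ is $P_\Omega(\mathcal A)$. Now average the identity $\mathbb E[\mathcal A\mid P_\Omega(\mathcal A)]=\mathbb E[\mathcal A_\lambda\mid P_\Omega(\mathcal A)]$ over $\lambda$. ∎

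### 3.2 Aliasing: the samples in the QDFT domain

Put $p=n_3/q$, $\rho=qr$ and $\zeta=\exp(2\pi\mu/q)=\omega^{-p}$. The indices $k,l$ range over $\mathbb Z_q$. Let $C_k$ and $S_k$ be the real diagonal matrices with entries $\cos(2\pi kbj/q)$ and $\sin(2\pi kbj/q)$, $1\le j\le n_2$. Define
$$(D_kL)_{ij}=\zeta^{kbj}L_{ij},\qquad\text{that is,}\qquad D_kL=LC_k+\mu LS_k.$$
These maps are orthogonal, and $D_kD_l=D_{k+l}$.

For a tensor $\mathcal A$ and a fixed $h\in\{0,\dots,p-1\}$, put
$$L_k=\operatorname{diag}(\zeta^{kai})_{i=1}^{n_1}\ \hat{\mathcal A}(h+kp),\qquad M_h=\sum_kD_kL_k.\tag{3}$$
The matrix $L_k$ has the same singular values as $\hat{\mathcal A}(h+kp)$.

**Lemma 3.1.** *We have $M_h=q\,\widehat{P_\Omega(\mathcal A)}(h)$ and $\sum_h\|M_h\|_F^2=qn_3\|P_\Omega(\mathcal A)\|_F^2$. In particular, knowing $P_\Omega(\mathcal A)$ is equivalent to knowing $M_0,\dots,M_{p-1}$.*

*Proof.* The indicator of $\Omega$ equals $q^{-1}\sum_k\zeta^{k(ai+bj)}\omega^{kpt}$. This gives the first formula for every integer $h$. Replacing $h$ by $h+p$ multiplies each entry of $M_h$ by a unit complex number. Parseval's identity then gives the second formula. ∎

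Suppose that $L_k=X_kW_k$ with $X_k\in\mathbb H^{n_1\times r}$ and $W_k\in\mathbb H^{r\times n_2}$. Define the complex matrices
$$Z=\chi(C_1)+\mu\chi(S_1),\qquad \mathbf X=[\widetilde X_0,\dots,\widetilde X_{q-1}],\qquad \mathbf W=[\chi(W_k)Z^k]_k.$$
Here $\mathbf X$ is $n_1\times2\rho$ and $\mathbf W$ is $2\rho\times2n_2$. The matrix $Z$ is diagonal and unitary, $Z^k=\chi(C_k)+\mu\chi(S_k)$, and $\widetilde{D_kL}=\widetilde LZ^k$. Therefore
$$\widetilde M_h=\mathbf X\mathbf W.\tag{4}$$

Let $B_k\in\mathbb H^{(2q-1)r\times n_2}$ be the vertical stack of $W_k$ and of the pairs $W_lC_{l-k},\,W_lS_{l-k}$ for $l\ne k$. For a block row $\Lambda=[\Lambda_0,\dots,\Lambda_{q-1}]$ with $\Lambda_l=\chi(u_l)+\mu\chi(v_l)$, direct multiplication gives
$$\begin{aligned}\alpha(\Lambda\mathbf WZ^{-k})&=u_kW_k+\sum_{l\ne k}(u_lW_lC_{l-k}-v_lW_lS_{l-k}),\\ \beta(\Lambda\mathbf WZ^{-k})&=v_kW_k+\sum_{l\ne k}(v_lW_lC_{l-k}+u_lW_lS_{l-k}).\end{aligned}\tag{5}$$
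The second line is a left linear combination of the rows of $B_k$. It involves every coefficient except $u_k$.

### 3.3 Identifiability and a solution method

**Theorem 3.2.** *Suppose that, for every $h$, the matrix $\mathbf X$ has full column rank and every $B_k$ has full row rank. Then $\mathcal A$ is the only solution of (1) for the gQt-rank, and Algorithm 1 computes it.*

> **Algorithm 1 (lattice completion).**
>
> **Input.** $P_\Omega(\mathcal A)$. Perform the following steps for each $h$.
>
> **Step 1.** Form $M_h$ and the complex row space $\mathcal R$ of $\widetilde M_h$.
>
> **Step 2.** For each $k$, find all $w\in\mathbb H^{1\times n_2}$ such that both rows of $\chi(w)Z^k$ lie in $\mathcal R$. This is a real linear system. Take a left $\mathbb H$-basis of its solutions as the rows of $W_k$.
>
> **Step 3.** Solve (4) for $\mathbf X$, and put $L_k=X_kW_k$.
>
> **Output.** The tensor corresponding to these matrices under (3).

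*Proof.* Suppose that $\Lambda\mathbf W=\chi(w)Z^k$. Then $\beta(\Lambda\mathbf WZ^{-k})=0$. By (5) and the rank assumption on $B_k$,
$$\Lambda_l=0\quad(l\ne k),\qquad w=u_kW_k.\tag{6}$$
Taking $w=0$ and two different values of $k$ shows that $\mathbf W$ has full row rank. By (4), $\mathcal R$ is therefore the row space of $\mathbf W$ and has dimension $2\rho$. By (6), the solutions in Step 2 form exactly the left row space of $W_k$. The system in Step 3 has a unique solution, so the algorithm is correct.

Any other solution of (1) gives a factorization $\widetilde M_h=\mathbf X'\mathbf W'$ of the same form. Since $\mathbf W'$ has only $2\rho$ rows, its row space is $\mathcal R$. By (6), $W'_k=u_kW_k$ for some $r\times r$ matrices $u_k$. Absorbing $u_k$ into $X_k'$ gives $\mathbf X'\mathbf W=\mathbf X\mathbf W$, and hence $\mathbf X'=\mathbf X$. ∎

We next decide when this happens for generic factors. The choices $\mathbb K_1=\mathbb K_2=\mathbb H$ and $\mathbb K_1=\mathbb K_2=\mathbb R$ below give the quaternion and real models. The choice $\mathbb K_1=\operatorname{Im}\mathbb H$, $\mathbb K_2=\mathbb R$ gives color videos.

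**Theorem 3.3.** *Let $\mathbb K_1,\mathbb K_2$ be nonzero real subspaces of $\mathbb H$, and let $r\ge1$. For almost all $\mathcal X\in\mathbb K_1^{n_1\times r\times n_3}$ and $\mathcal Y\in\mathbb K_2^{r\times n_2\times n_3}$, the following hold for $\mathcal A=\mathcal X*_\mu\mathcal Y$.*

*(i) If $\gcd(2b,q)=1$, $\mathbb K_1$ lies in no complex line, and $n\ge2qr$, then the hypotheses of Theorem 3.2 hold.*

*(ii) If $\gcd(2b,q)>1$, or if $\mathbb K_1$ lies in a complex line, then (1) has an unbounded family of solutions. They can be chosen real when $\mathbb K_1=\mathbb K_2=\mathbb R$, and pure when $\mathbb K_1=\operatorname{Im}\mathbb H$ and $\mathbb K_2=\mathbb R$.*

*Proof.* (i) Take $X_k=\operatorname{diag}(\zeta^{kai})\hat{\mathcal X}(h+kp)$ and $W_k=\hat{\mathcal Y}(h+kp)$. Each rank condition fails on a real algebraic set, so it suffices to satisfy each one somewhere.

The maximal minors of $\mathbf X$ are complex polynomials in the coordinates $\widetilde x\in\mathbb C^2$ of the entries of $\mathcal X$. They are nonzero polynomials, because the QDFT is invertible and $n_1\ge2\rho$. The image of $\mathbb K_1$ in $\mathbb C^2$ contains the real span of a complex basis. Hence these minors do not vanish identically on $\mathbb K_1^{n_1\times r\times n_3}$.

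For $B_k$, first allow complex $\mathcal Y$, so that the $W_l$ are arbitrary complex matrices. Give each of their $\rho$ rows its own pair of adjacent columns, with ones there and zeros elsewhere. A row of $W_l$ with $l\ne k$ produces two rows of $B_k$. Their determinant on that pair of columns is
$$\sin\big(2\pi(l-k)b/q\big)\ne0.$$
So $B_k$ has full row rank. Its minors are complex polynomials in $\mathcal Y$, so some real $\mathcal Y$ also gives full row rank. Finally, multiply that tensor on the right by a nonzero element of $\mathbb K_2$.

(ii) Let $g\ge2$ divide $q$, and suppose that either $g\mid2b$ or $\mathcal X_\perp=0$. For $\theta>0$, put $\lambda(s)=\theta$ if $g\mid s$, and $\lambda(s)=1$ otherwise. Multiply $\mathcal X(i,:,s)$ by $\lambda(s-ai)$, and divide $\mathcal Y(:,j,s)$ by $\lambda(s-bj)$. In entry $(i,j,t)$, the terms of the two convolutions in Lemma 2.2 acquire the factors
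$$\frac{\lambda(s-ai)}{\lambda(t-s-bj)}\qquad\text{and}\qquad\frac{\lambda(s-ai)}{\lambda(s-t-bj)}.$$
On $\Omega$ the first factor is $1$, and so is the second when $g\mid 2b$. Thus every $\theta$ gives a solution of (1). The scaling preserves $\mathbb K_1$ and $\mathbb K_2$.

If $t\not\equiv ai+bj\pmod g$, the entry is a combination of $\theta,1,\theta^{-1}$. The coefficient of $\theta$ is the sum of the terms with $s\equiv ai\pmod g$. This is a nonzero polynomial in $(\mathcal X,\mathcal Y)$, as one sees by giving $\mathcal X$ one nonzero entry and taking $\mathcal Y$ constant in time. So the family is unbounded for almost all factors.

If $\gcd(2b,q)>1$, take $g=\gcd(2b,q)$. If $\mathbb K_1\subset\mathbb Cx_0$, write $\mathcal X=\mathcal X_0x_0$ with complex $\mathcal X_0$, choosing $x_0=1$ in the real case. Then $\mathcal A=\mathcal X_0*_\mu\mathcal Y_0$, where $\hat{\mathcal Y}_0=x_0\hat{\mathcal Y}$. Apply the argument to $(\mathcal X_0,\mathcal Y_0)$ with $g=q$. The coefficient of $\theta$ is again a nonzero polynomial, since $\mathcal Y_0=x_0\mathcal Y$ when $\mathcal Y$ is constant in time. ∎

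**Remark 3.1.** For $r\le n$, the tensors whose QDFT slices all have rank $r$ form a manifold of real dimension $4rn_3(n_1+n_2-r)$. The samples consist of $4n_1n_2n_3/q$ real numbers. Generic uniqueness therefore requires
$$qr(n_1+n_2-r)\le n_1n_2.$$
This forces $qr\le n$. For square frames it forces $n\ge(2q-1)r$, while $n\ge2qr$ suffices.

**Example 3.1.** The comparison in [1, Section 5.2] uses tensors of size $288\times352\times30$ and rank $30$. Observe column $j$ only in the frames $t\equiv j\pmod 3$. For these sizes, this third of the entries determines a generic tensor in the quaternion model. It does not determine a generic tensor in the real model, even at rank one.

### 3.4 Comparison on arbitrary masks

Let $\Omega$ be any mask and let $r\le n$. Denote by $d_{\mathbb R}(\Omega)$ and $d_{\mathbb H}(\Omega)$ the largest real rank of the differential of $(\mathcal X,\mathcal Y)\mapsto P_\Omega(\mathcal X*_\mu\mathcal Y)$, for real and for quaternion factors. For the full mask these equal $d=rn_3(n_1+n_2-r)$ and $4d$.

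Following the differential test for matrices in [18], call $\Omega$ *locally identifying* for a model if it attains this full value. By the constant rank theorem, this means that a generic tensor of rank $r$ is an isolated solution of (1).

**Theorem 3.4.** *Every mask satisfies $d_{\mathbb H}(\Omega)\ge4d_{\mathbb R}(\Omega)$. Hence a mask that is locally identifying for the real model is locally identifying for the quaternion model.*

*Proof.* Choose real factors such that the real differential has rank $d_{\mathbb R}(\Omega)$ at both $(\mathcal X,\mathcal Y)$ and $(\mathcal X,\mathcal Y^-)$. Almost every pair will do. By Lemma 2.2, the quaternion differential at $(\mathcal X,\mathcal Y)$ is
$$(\dot{\mathcal X},\dot{\mathcal Y})\mapsto P_\Omega\big(\dot{\mathcal X}_\parallel*\mathcal Y+\dot{\mathcal X}_\perp*\mathcal Y^-+\mathcal X*\dot{\mathcal Y}\big).$$
In the basis $1,\mu,\nu,\mu\nu$, it is the direct sum of two copies of each of those two real differentials. ∎

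## 4 Nuclear Norm Completion from Lattice Samples

### 4.1 The model and the recovery conditions

We allow noisy data $\mathcal M$ with $\|P_\Omega(\mathcal M-\mathcal A)\|_F\le\eta$, and consider
$$\min_{\mathcal C}\ \|\mathcal C\|_*\quad\text{s.t.}\quad\|P_\Omega(\mathcal C-\mathcal M)\|_F\le\eta.\tag{7}$$
For $\eta=0$ this is (2). Given a parameter $0<\gamma\le1/2$, our aim is the bound
$$\|\mathcal C-\mathcal A\|_F\le C\gamma^{-3/2}\sqrt{qrn_3}\;\eta\qquad\text{for every minimizer }\mathcal C\text{ of (7)}.\tag{8}$$
The proof uses only that $\mathcal C$ is feasible and $\|\mathcal C\|_*\le\|\mathcal A\|_*$. For pure $\mathcal A$, one may therefore add the constraint $\operatorname{Re}\mathcal C=0$ used in [1].

Fix $h$ and matrices $X_k,W_k$ of rank $r$, and form $\mathbf X,\mathbf W,B_k$ as in Section 3.2. Put $G=\mathbf X^*\mathbf X$ and $K=\mathbf W\mathbf W^*$, partitioned into $2r\times2r$ blocks. The subscripts $\mathrm d$ and $\mathrm o$ denote the block diagonal and off-diagonal parts. Write the polar factor of $X_kW_k$ as $E_k=X_kF_kW_k$, and put $\mathbf F=\operatorname{diag}(\chi(F_k))$ and
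$$R=G\mathbf FK_{\mathrm d}-G_{\mathrm d}\mathbf FK=G_{\mathrm o}\mathbf FK_{\mathrm d}-G_{\mathrm d}\mathbf FK_{\mathrm o}.\tag{9}$$

We use three conditions, always with $\varepsilon\le c_0\gamma^2$ for a small absolute constant $c_0$.

- **(A1)** $\|G_{\mathrm o}\|\le\varepsilon$, and for all $k$, $G_{kk}\succeq\gamma I$ and $\|X_k^*X_k-I\|\le\varepsilon$.
- **(A2)** For all $k$, $\|B_kB_k^*-\operatorname{diag}(I_r,\frac12I)\|\le\varepsilon$.
- **(A3)** There is a matrix $N=[\mu\chi(H_k)Z^k]_k$, with $H_k\in\mathbb H^{r\times n_2}$, such that $N\mathbf W^*=R$ and $\|N\|\le\varepsilon$.

The first two are quantitative forms of the hypotheses of Theorem 3.2.

**Lemma 4.1.** *Under (A1) and (A2),*
$$(\gamma-\varepsilon)I\preceq G\preceq(1-\gamma+2\varepsilon)I,\qquad\|K-I\|\le2\varepsilon,$$
$$\|F_k-I\|\le C\big(\|X_k^*X_k-I\|+\|W_kW_k^*-I\|\big).$$

*Proof.* By Lemma 2.1(iii), $G_{kk}=\chi(X_k^*X_k)-\sigma G_{kk}\preceq(1+\varepsilon-\gamma)I$. Together with (A1), this gives the bounds on $G$.

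After reordering the rows of $\chi(B_0)$, we have $\mathbf W=\Upsilon\chi(B_0)$, where $\Upsilon=\operatorname{diag}(I,[I,\mu I],\dots,[I,\mu I])$. Since $\Upsilon\operatorname{diag}(I,\frac12I)\Upsilon^*=I$ and $\|\Upsilon\|^2=2$, the bound on $K$ follows from (A2).

Put $A_1=(X_k^*X_k)^{1/2}$ and $A_2=(W_kW_k^*)^{1/2}$. Then $F_k=A_1^{-1}OA_2^{-1}$, where $O$ is the polar factor of $A_1A_2$. The last bound follows from $\|O-A_1A_2\|\le\|A_1A_2-I\|$. ∎

Let $T_k$ be the tangent space at $X_kW_k$. It consists of the matrices $X_k\dot W_k+\dot X_kW_k$.

**Lemma 4.2.** *Under (A1) and (A2), all $\Delta_k\in T_k$ satisfy*
$$\sum_k\|\Delta_k\|_F^2\le\frac C\gamma\Big\|\sum_kD_k\Delta_k\Big\|_F^2.$$

*Proof.* Write $\Delta_k=X_k\dot W_k+\dot X_kW_k$ with $\dot W_kW_k^*=0$, and put $\Xi=\sum_kD_k\Delta_k$. Forming $\dot{\mathbf X},\dot{\mathbf W}$ as before, we have $\widetilde\Xi=\mathbf X\dot{\mathbf W}+\dot{\mathbf X}\mathbf W$. Multiplying by $G^{-1}\mathbf X^*$ gives
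$$\dot{\mathbf W}=\Lambda\mathbf W+\Xi',\qquad\|\Xi'\|_F\le C\gamma^{-1/2}\|\Xi\|_F,$$
for some matrix $\Lambda$.

Take block row $k$, multiply it by $Z^{-k}$, and apply (5). The left side has $\beta$-part zero. By (A2), the coefficients other than $u_k$ have total Frobenius norm at most $C\|\Xi'_k\|_F$, where $\Xi'_k$ is block row $k$ of $\Xi'$. The $\alpha$-part now gives $\|\dot W_k-u_kW_k\|_F\le C\|\Xi_k'\|_F$. Since $\dot W_k$ is orthogonal to $u_kW_k$, the same bound holds for $\|\dot W_k\|_F$.

Hence $\|\dot{\mathbf W}\|_F\le C\gamma^{-1/2}\|\Xi\|_F$. The identity $\dot{\mathbf X}\mathbf W=\widetilde\Xi-\mathbf X\dot{\mathbf W}$ and Lemma 4.1 give the same bound for $\dot{\mathbf X}$. ∎

### 4.2 Dual certificate and deterministic recovery

**Lemma 4.3.** *Under (A1)–(A3), there is $Q\in\mathbb H^{n_1\times n_2}$ with $\|Q\|_F\le C\sqrt\rho$ such that each matrix $Q_k=D_{-k}Q-E_k$ satisfies*
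$$X_k^*Q_k=0,\qquad Q_kW_k^*=0,\qquad\|Q_k\|\le1-\gamma/4.$$

*Proof.* Define $Q$ by
$$\widetilde Q=\mathbf XG^{-1}(G_{\mathrm d}\mathbf F\mathbf W+N).$$
Block row $k$ of $\mathbf X^*\widetilde Q$ gives
$$\widetilde X_k^*\widetilde QZ^{-k}=\widetilde X_k^*\widetilde E_k+\mu\chi(H_k).$$
Applying $\alpha$ and Lemma 2.1(iii), we obtain $X_k^*Q_k=0$. By (9) and (A3), $\widetilde Q\mathbf W^*=\mathbf X\mathbf FK_{\mathrm d}$. Block column $k$ of this identity says that $(D_{-k}Q)W_k^*=E_kW_k^*$, so $Q_kW_k^*=0$.

By (A1), (A3) and Lemma 4.1, $\|\widetilde Q-\mathbf X\mathbf W\|\le C\varepsilon/\gamma$. Since $\widetilde Q$ has rank at most $2\rho$, this gives $\|Q\|_F\le C\sqrt\rho$. Also $\|E_k-X_kW_k\|\le C\varepsilon$. Hence $Q_k$ differs by at most $C\varepsilon/\gamma$ in spectral norm from
$$\sum_{l\ne k}D_{l-k}(X_lW_l)=\sum_{l\ne k}[X_l,\ \mu X_l]\begin{bmatrix}W_lC_{l-k}\\W_lS_{l-k}\end{bmatrix}.$$

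View this sum as a product of two block matrices. By Lemma 2.1(iv), the left one has squared norm at most $2\|G\|\le2(1-\gamma+2\varepsilon)$. By (A2), the right one has squared norm at most $\frac12+\varepsilon$. Therefore
$$\|Q_k\|\le\sqrt{1-\gamma}+C\varepsilon/\gamma\le1-\gamma/4.\qquad∎$$

**Lemma 4.4.** *Suppose that for every $h$ there are $X_k,W_k$ satisfying (A1)–(A3). Suppose also that the matrices (3) of $\mathcal A$ are $L_k=U_k\Sigma_kV_k^*$, where $U_k,V_k$ come from a compact SVD of $X_kW_k$ and $\Sigma_k$ is diagonal and nonnegative. Then (8) holds.*

*Proof.* Let $\Delta_k$ be the matrices attached to $\mathcal C-\mathcal A$ by (3), and put $\Xi_h=\sum_kD_k\Delta_k$. By Lemma 3.1, $\sum_h\|\Xi_h\|_F^2\le4qn_3\eta^2$.

Put $\Delta_k^\perp=(I-U_kU_k^*)\Delta_k(I-V_kV_k^*)$, and let $E_k^\perp$ be its polar factor. Since $\|E_k+E_k^\perp\|\le1$, Lemma 4.3 gives
$$\begin{aligned}\|L_k+\Delta_k\|_*&\ge\langle E_k+E_k^\perp,L_k+\Delta_k\rangle\\&=\|L_k\|_*+\langle E_k,\Delta_k\rangle+\|\Delta_k^\perp\|_*\\&\ge\|L_k\|_*+\langle Q,D_k\Delta_k\rangle+\tfrac\gamma4\|\Delta_k^\perp\|_*.\end{aligned}$$
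Sum over $k$ and $h$, and use $\|\mathcal C\|_*\le\|\mathcal A\|_*$. With the Cauchy–Schwarz inequality, this yields
$$\sum_{h,k}\|\Delta_k^\perp\|_*\le\frac{C\sqrt\rho}\gamma\sum_h\|\Xi_h\|_F\le\frac C\gamma n_3\sqrt{qr}\,\eta.$$

Next, $\Delta_k-\Delta_k^\perp\in T_k$, and
$$\Big\|\sum_kD_k(\Delta_k-\Delta_k^\perp)\Big\|_F\le\|\Xi_h\|_F+\sum_k\|\Delta_k^\perp\|_*.$$
Lemma 4.2 therefore gives $(\sum_{h,k}\|\Delta_k\|_F^2)^{1/2}\le C\gamma^{-3/2}n_3\sqrt{qr}\,\eta$. The left side equals $\sqrt{n_3}\|\mathcal C-\mathcal A\|_F$. ∎

It remains to construct the matrix $N$ in (A3). For a set $J$ of columns, let $B_k^J$ be $B_k$ with the columns outside $J$ set to zero.

**Lemma 4.5.** *Suppose that $B_k^J(B_k^J)^*\succeq I/7$ for all $k$. Then there are complex matrices $P_k,P'_k$ of norm at most $C$, depending only on the columns of the $W_l$ in $J$, with the following property. For every $\Lambda\in\mathbb C^{2\rho\times2\rho}$ with block rows $\Lambda_k$, the matrix*
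$$N_J(\Lambda)=[\Lambda_kP_k+\Theta\bar\Lambda_kP_k']_k\tag{10}$$
*depends only on $\Lambda_{\mathrm o}$, has the form $[\mu\chi(H_k)Z^k]_k$, and satisfies $N_J(\Lambda)\mathbf W^*=\Lambda_{\mathrm o}$. In particular,*
$$\|N_J(\Lambda)\|^2\le C\sum_k\|\Lambda_k\|^2.\tag{11}$$

*Proof.* Block $(k,l)$ of $[\mu\chi(H_k)Z^k]_k\mathbf W^*$ equals
$$\chi(H_kS_{l-k}W_l^*)+\mu\chi(H_kC_{l-k}W_l^*).$$
So we need $H_kB_k^*=[0,(\beta\Lambda_{kl},\alpha\Lambda_{kl})_{l\ne k}]$. A solution is
$$H_k=[0,(\beta\Lambda_{kl},\alpha\Lambda_{kl})_{l\ne k}]\,\big(B_k^J(B_k^J)^*\big)^{-1}B_k^J.$$
The product of the last two factors has norm at most $\sqrt7$. By Lemma 2.1(ii), $\chi(\alpha\Lambda_{kl})$ and $\chi(\beta\Lambda_{kl})$ are fixed linear combinations of $\Lambda_{kl}$ and $\Theta\bar\Lambda_{kl}\Theta^T$. This gives (10). Bounding the block rows separately gives (11). ∎

**Theorem 4.1.** *Suppose that every QDFT slice of $\mathcal A$ has rank $r$. For every $h$, let $L_k=U_k\Sigma_kV_k^*$ be compact SVDs, and suppose that $X_k=U_k$ and $W_k=V_k^*$ satisfy (A1) and (A2) with $\varepsilon\le c\gamma^2/\sqrt q$. Then (8) holds.*

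*Proof.* By (9) and Lemma 4.1, $\|R\|\le C\varepsilon$. Apply Lemma 4.5 with $J$ the set of all columns. Then (11) gives (A3) with $C\sqrt q\,\varepsilon$ in place of $\varepsilon$, and Lemma 4.4 applies. ∎

### 4.3 Recovery at the optimal rate for Gaussian factors

For Gaussian factors, $\varepsilon$ is of order $\sqrt{qr/n}$, so Theorem 4.1 would require $q^2r\lesssim n$. Part (iii) of the next lemma removes the extra factor $q$.

We use the Hanson–Wright inequality [19, Theorem 6.2.1]: for a standard Gaussian vector $g$ and a real matrix $A$,
$$\mathbb P\big(|g^TAg-\mathbb Eg^TAg|>u\big)\le2\exp\big(-c\min(u^2/\|A\|_F^2,\ u/\|A\|)\big).$$
We also use Gaussian concentration, and the fact that the unit sphere of $\mathbb R^d$ has a $\delta$-net of at most $(3/\delta)^d$ points for $\delta\le1$ [19].

**Lemma 4.6.** *Let $\Phi$ be a centered Gaussian quaternion matrix with at most $2\rho$ rows and at most $2m$ columns. Suppose that its real coordinates have joint covariance at most $2I/m$. Put $\Delta=\Phi\Phi^*-\mathbb E\Phi\Phi^*$, and let $0<\varepsilon\le1$ and $\rho\le c\varepsilon^2m$. Each of the following has probability at least $1-2e^{-c\varepsilon^2m}$.*

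*(i) $\|\Delta\|\le\varepsilon$.*

*(ii) $\sum_k\|\Delta^{(k)}\|^2\le\varepsilon^2$, for a fixed family of at most $q$ submatrices $\Delta^{(k)}$ of size $2r\times2r$ with no common entries.*

*(iii) $\|[\Delta_kP_k]_k\|\le\varepsilon$, provided $\Phi$ is complex with $2\rho$ rows. Here $\Delta_k$ are the block rows of $\Delta$, and the $P_k$ are fixed complex matrices of norm at most one.*

*Proof.* For fixed $\Psi$ with $\|\Psi\|_F\le1$, the number $\langle\Psi,\Delta\rangle$ is a centered Gaussian quadratic form. Its matrix has spectral norm at most $C/m$ and Frobenius norm at most $C/\sqrt m$. So it exceeds $\varepsilon/4$ with probability at most $2e^{-c\varepsilon^2m}$.

Take $1/4$-nets for the left and right unit vectors of each matrix in (i) or (ii). In (ii), also take a $1/2$-net for the unit vector of weights given to the submatrices. Then $\|\Delta\|$ and $(\sum_k\|\Delta^{(k)}\|^2)^{1/2}$ are each at most $4\max_\Psi\langle\Psi,\Delta\rangle$, with the maximum over $e^{C\rho}$ such matrices $\Psi$. A union bound proves (i) and (ii).

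For (iii), we use the standard Gaussian decoupling argument (see [20]). Let $\Phi'$ be an independent copy of $\Phi$, and consider the real bilinear map $\mathcal B(\Phi,\Phi')=[\Phi_k\Phi'^*P_k]_k$. The matrices $\Phi_\pm=(\Phi\pm\Phi')/\sqrt2$ are independent copies of $\Phi$, and
$$\mathcal B(\Phi,\Phi)-\mathcal B(\Phi',\Phi')=\mathcal B(\Phi_+,\Phi_-)+\mathcal B(\Phi_-,\Phi_+).$$
By Jensen's inequality, for $s\ge1$,
$$\big(\mathbb E\|[\Delta_kP_k]_k\|^s\big)^{1/s}\le2\big(\mathbb E\|\mathcal B(\Phi,\Phi')\|^s\big)^{1/s}.$$
Adding independent centered Gaussians to $\Phi$ and $\Phi'$ can only increase the right side. In bounding it, we may therefore assume that both have covariance exactly $2I/m$.

Condition on $\Phi'$, and fix a complex unit vector $z=(z_k)$. Each $\Phi'^*P_k$ has rank at most $2\rho$ and norm at most $\|\Phi'\|$. The vector
$$z^*\mathcal B(\Phi,\Phi')=\sum_kz_k^*\Phi_k\Phi'^*P_k$$
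is a sum of independent Gaussian vectors. Its covariance has norm at most $C\|\Phi'\|^2/m$ and trace at most $C\rho\|\Phi'\|^2/m$. Its length therefore exceeds $C\|\Phi'\|(\sqrt\rho+u)/\sqrt m$ with probability at most $e^{-u^2}$.

Take a union bound over a $1/2$-net of $6^{4\rho}$ vectors $z$, and integrate the tail. Since $(\mathbb E\|\Phi'\|^s)^{1/s}\le C$ for $\rho,s\le m$, we obtain
$$\big(\mathbb E\|[\Delta_kP_k]_k\|^s\big)^{1/s}\le C\sqrt{(\rho+s)/m}.$$
Markov's inequality with $s=c\varepsilon^2m$ proves (iii). ∎

We can now prove the main result.

**Theorem 4.2.** *Let $\gcd(2b,q)=1$. Let $x,y$ be nonzero centered Gaussian quaternions with arbitrary covariances, and suppose that*
$$\gamma=\frac12\left(1-\frac{|\mathbb E\,x^*\mu x|}{\mathbb E|x|^2}\right)>0.$$
*Let $\mathcal X\in\mathbb H^{n_1\times r\times n_3}$ and $\mathcal Y\in\mathbb H^{r\times n_2\times n_3}$ be independent, with independent entries distributed as $x$ and $y$ respectively. If*
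$$qr\le c\gamma^4n,$$
*then, with probability at least $1-Cn_3e^{-c\gamma^4n}$, the bound (8) holds for $\mathcal A=\mathcal X*_\mu\mathcal Y$ and all admissible $\mathcal M,\eta$. In particular, $\mathcal A$ is the unique solution of (2).*

*On the same event, these conclusions persist if the $r$ nonzero singular values of each QDFT slice are replaced by arbitrary nonnegative numbers.*

*Proof.* Normalize $\mathbb E|x|^2=\mathbb E|y|^2=1$. Fix $h$, and put
$$X_k=\frac{\operatorname{diag}(\zeta^{kai})\hat{\mathcal X}(h+kp)}{\sqrt{n_1n_3}},\qquad W_k=\frac{\hat{\mathcal Y}(h+kp)}{\sqrt{n_2n_3}}.$$
Let $\varepsilon=c_1\gamma^2$ with $c_1$ small. We verify (A1)–(A3) with $\gamma/2$ and $C\varepsilon$ in place of $\gamma$ and $\varepsilon$. The normalized QDFT is a real isometry. So Lemma 4.6 applies to $\mathbf X^*$ with $m=n_1$, and to $\mathbf W$, $B_k$ and their column restrictions with $m=n_2$.

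*Expectations.* Orthogonality of the characters shows that $\mathbb EG$ is block diagonal. Every diagonal block equals
$$\Gamma=(\mathbb E\,\widetilde x^*\widetilde x)\otimes I_r.$$
Applying Lemma 2.1(iii) to $(x,x)$ and to $(x,\mu x)$ gives $\mathbb E\,\widetilde x^*\widetilde x=\frac12\big(I-\mu\chi(\mathbb E\,x^*\mu x)\big)$. Its eigenvalues are $\gamma$ and $1-\gamma$.

Similarly, the columns $w_{kj}$ of $W_k$ satisfy $\mathbb E\,w_{kj}w_{lj}^*=\delta_{kl}I_r/n_2$. Split the columns into $J_1=\{j\le n_2/2\}$ and its complement $J_2$, and write $K=K^{(1)}+K^{(2)}$ accordingly. Both $\mathbb EK^{(1)}$ and $\mathbb EK^{(2)}$ are block diagonal, and $\mathbb EK=I$.

For $l\ne k$ we have $\zeta^{2(l-k)b}\ne1$, because $\gcd(2b,q)=1$. Thus $|\sum_{j\in J}\zeta^{2(l-k)bj}|\le q$ for $J=J_1,J_2$. The double-angle formulas give
$$\Big\|\mathbb EB_k^J(B_k^J)^*-\frac{|J|}{n_2}\operatorname{diag}(I_r,\tfrac12I)\Big\|\le\frac q{2n_2}\le\varepsilon.$$

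*Conditions (A1) and (A2).* By Lemma 4.6(i), we may assume that $G$ and all $B_k^J(B_k^J)^*$ are within $\varepsilon$ of their expectations. Since $X_k^*X_k-I=2\alpha(G_{kk}-\Gamma)$, this gives (A1). Summing over the two halves gives (A2). Each half has $|J|\ge n_2/3$, so it also satisfies the hypothesis of Lemma 4.5.

*Condition (A3).* Write $R=G_{\mathrm o}-(\mathbb EG)K_{\mathrm o}+R'$, and define
$$N=N_{J_1}(G)-N_{J_1}\big((\mathbb EG)K^{(2)}\big)-N_{J_2}\big((\mathbb EG)K^{(1)}\big)+N_{J_1}(R').\tag{12}$$
By Lemma 4.5, $N$ has the required form and $N\mathbf W^*=R$.

In each of the first three terms, the Gram matrix is independent of the map $N_J$ applied to it. We may subtract its expectation, because $N_J$ ignores diagonal blocks. Condition on the columns in $J$, and apply Lemma 4.6(iii) to both parts of (10), after conjugating the second. The block diagonal factors formed from $\Gamma$ and $\Theta$ do not increase the norm. So each of these three terms has norm at most $C\varepsilon$.

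For the last term, put $\delta_k=\|G_{kk}-\Gamma\|+\|K_{kk}-I\|$. By Lemma 4.6(ii), we may assume that
$$\sum_k\delta_k^2\le4\varepsilon^2,\qquad\sum_{k\ne l}\big(\|G_{kl}\|^2+\|K_{kl}\|^2\big)\le2\varepsilon^2\quad\text{for each fixed }l.$$
The diagonal blocks of $R'$ vanish. By (9), its other blocks are
$$R'_{kl}=G_{kl}\big(\chi(F_l)K_{ll}-I\big)-\big(G_{kk}\chi(F_k)-\Gamma\big)K_{kl}.$$
Lemma 4.1 gives $\|R'_{kl}\|\le C(\|G_{kl}\|\delta_l+\delta_k\|K_{kl}\|)$. By (11),
$$\|N_{J_1}(R')\|^2\le C\sum_{k,l}\|R'_{kl}\|^2\le C\varepsilon^4.$$
This proves (A3).

We used Lemma 4.6 $O(q)$ times for each of the $p$ values of $h$. A union bound and Lemma 4.4 complete the proof. ∎

**Remark 4.1.** An isotropic quaternion $x$ has $\gamma=1/2$, and an isotropic pure $x$ has $\gamma=1/3$. We have $\gamma=0$ exactly when $x$ is confined to a complex line. By Theorem 3.3(ii), the samples do not determine $\mathcal A$ among tensors of gQt-rank at most $r$ if $\gamma=0$ or $\gcd(2b,q)>1$.

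For fixed $\gamma$, the rank condition says that $|\Omega|$ is at least a constant times $rn_3\max(n_1,n_2)$. By Remark 3.1, this order is optimal when $x$ and $y$ have nonsingular covariances.

**Corollary 4.1.** *In Theorem 4.2, take $\mu=\mathbf i$, let $x$ be an isotropic pure Gaussian, and let $y$ be a real Gaussian. If $\gcd(2b,q)=1$ and $qr\le cn$, then (2) recovers the color video $\mathcal A$ exactly with probability at least $1-Cn_3e^{-cn}$. Yet, for each of its red, green and blue channels, zero filling minimizes the mean squared error among all estimators that use only the samples of that channel.*

*Proof.* The first statement is Theorem 4.2 with $\gamma=1/3$. By Lemma 2.2, each channel is the t-product of a real Gaussian tensor with $\mathcal Y$ or $\mathcal Y^-$. The second statement follows from Theorem 3.1(ii). ∎

## 5 Conclusions

On lattice masks with $\gcd(2b,q)=1$, the gQt model resolves aliasing that the t-product model cannot. Generic quaternion tensors are identifiable for $n\ge2qr$, and the gQt nuclear norm recovers Gaussian ones from an optimal order of samples. On arbitrary masks, the quaternion model loses nothing in generic local identifiability.

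Even periods, including ordinary two-field interlacing, remain ambiguous. We have not analyzed the total variation term or the alternating algorithm of [1]. We report no experiments, and whether natural videos satisfy the conditions of Theorem 4.1 remains an empirical question.
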